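# Sharp Worst-Case Parametric Sensitivity of Transduction With the Deformed Graph Laplacian

Claude

*Autonomous unpublished manuscript*

***Abstract*—Label prediction via the deformed graph Laplacian (LPDGL) has been argued to be insensitive to each of its two regularization parameters. This paper determines how far such a guarantee can go for binary transduction. Fix one parameter at a positive value, and let the other cross a fixed interval of logarithmic length $R$. We count how often the prediction at one example reverses with normalized margin $\varepsilon$. For fixed $\varepsilon\in(0,1)$, the maximum over weighted graphs with $n$ vertices is $(1+o(1))\sqrt{nR/(2h)}$, where $h$ solves $\prod_{r\ge1}\tanh^2((r-\frac12)h)=\varepsilon$. The upper bound holds for every nonnegative diagonal local smoothness term. It is attained by planar data sets with Gaussian weights of small bandwidth, on which any sign sequence of that length can be prescribed. The order $\sqrt n$ is also attained on unweighted graphs of maximum degree four with two labeled examples. Without the local smoothness term, there are at most $R/\varepsilon$ reversals.**

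***Index Terms*—Deformed graph Laplacian, lower bound, parametric sensitivity, semisupervised learning (SSL), theta function.**

## I. Introduction

Graph-based SSL algorithms depend on regularization weights, and scarce labels leave little data for validating them. It is therefore valuable to know that the predictions hardly depend on these weights. Gong *et al.* [1] argue that LPDGL has this property, using a perturbation bound for linear systems together with experiments. This paper finds the asymptotically best guarantee of this kind, measured by the number of confident changes of a prediction.

### A. Semisupervised Learning With LPDGL

Consider a connected graph on $n=l+u$ examples, of which $l\ge1$ are labeled. Let $\mathbf W$ be its symmetric nonnegative weight matrix, with zero diagonal. Let $\mathbf D$ be the degree matrix, $v=\operatorname{tr}\mathbf D$, and $\mathbf L=\mathbf D-\mathbf W$. The vector $\mathbf y$ is $\pm1$ on labeled examples and $0$ elsewhere, and $\mathbf J=\operatorname{diag}(|\mathbf y|)$. Transductive LPDGL [1, eq. (7)] predicts the signs of

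$$\mathbf f=\mathbf B^{-1}\mathbf y,\qquad \mathbf B=\mathbf J+\beta\mathbf L+\gamma\mathbf V,\qquad \mathbf V=\mathbf I-\mathbf D/v. \tag{1}$$

The form $\mathbf f^T\mathbf V\mathbf f$ is called the local smoothness term. Note that $1/2\le V_{ii}\le1$.

The matrix $\mathbf B^{-1}$ has positive entries, so $f_i$ is the outcome of a weighted vote among the labeled examples. We normalize this vote by setting

$$\mathbf z=\mathbf B^{-1}|\mathbf y|,\qquad s_i=f_i/z_i\in[-1,1]. \tag{2}$$

The positive class receives the share $(1+s_i)/2$. For instance, $|s_i|\ge0.9$ means that the predicted class has at least 95% of the vote.

*Definition 1 (Reversals):* A function $s(t)$ has $K$ *$\varepsilon$-reversals* on an interval if the interval contains points $t_0<\dots<t_K$ at which $|s|\ge\varepsilon$ and the signs of $s$ alternate.

A *sweep* fixes one of $\beta,\gamma$ at a positive value and lets the other, denoted by $t$, range over $[a,ae^R]$. The constants $a,R>0$ are fixed throughout. Let $N(n,\varepsilon)$ be the largest number of $\varepsilon$-reversals of $s_i$ during the sweep, over all graphs on $n$ vertices, all $\mathbf y$, and all unlabeled examples $i$.

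### B. Motivation and Contribution

The analysis in [1, Sec. II] bounds $\|\delta\mathbf f\|/\|\mathbf f\|$. This quantity does not control the signs of small entries of $\mathbf f$, and the local smoothness term makes entries small far from the labeled examples. Root counting, as used in [2], does control signs and gives $N(n,\varepsilon)\le n-1$. We show that the truth for a fixed margin is of order $\sqrt n$, and we find the constant.

Define

$$E(h)=\prod_{r\ge1}\tanh^2\big((r-\tfrac12)h\big),\qquad h>0. \tag{3}$$

This function increases continuously from $0$ to $1$. Let $h(\varepsilon)$ be its inverse. Call a margin $\varepsilon=\varepsilon_n$ *admissible* if $0<\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0<1$ and $\ln(1/\varepsilon)=o(n)$. Our main result is that, for either sweep and every admissible margin,

$$\boxed{\,N(n,\varepsilon)=(1+o(1))\sqrt{\frac{nR}{2h(\varepsilon)}}\,}\qquad(n\to\infty). \tag{4}$$

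If also $\varepsilon\to0$, this equals $(1+o(1))\pi^{-1}\sqrt{2nR\ln(1/\varepsilon)}$. Table I evaluates (4) on the parameter range examined in [1].

**TABLE I.** Values of (4) for the interval $[10^{-2},10^2]$

| $\varepsilon$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $h(\varepsilon)$ | 0.82 | 1.79 | 3.64 | 5.99 |
| $\lim N(n,\varepsilon)/\sqrt n$ | 2.36 | 1.60 | 1.13 | 0.88 |

The contribution has three parts.

1) The upper bound in (4) holds for every nonnegative diagonal $\mathbf V$. It comes from an extremal theorem for polynomials with nonnegative coefficients (Section II).
2) Planar data with Gaussian weights of small bandwidth attain (4), and they realize every sign sequence of that length. For fixed $\varepsilon$, unweighted graphs of bounded degree attain the same order (Section III).
3) Scaling $\beta$ and $\gamma$ together causes at most $R/\varepsilon$ reversals. This covers $\gamma=0$, so the growth with $n$ is due to the local smoothness term (Section IV).

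The constructions are worst-case instances, and their unnormalized soft labels are very small. Section IV shows that such small values are unavoidable in a sweep of $\gamma$.

## II. Upper Bound on the Sensitivity

In this section, $\mathbf V$ may be any nonnegative diagonal matrix that does not depend on $\beta$ or $\gamma$. We first recall two classical tools.

*Lemma 1 (Matrix-Forest Theorem [3]):* Let $\mathbf L'$ be the Laplacian of a graph with edge weights $w_e$. Then

$$\operatorname{adj}\big(\mathbf L'+\operatorname{diag}(\kappa_1,\dots,\kappa_n)\big)_{ij}=\sum_{\mathcal F}\ \prod_{e\in\mathcal F}w_e\prod_{\text{roots }r\ne j}\kappa_r .$$

The sum is over spanning forests with one root in each tree, such that $j$ is the root of the tree containing $i$.

Apply this with $\mathbf L'=\beta\mathbf L$ and $\kappa_r=J_{rr}+\gamma V_{rr}$. Each summand has $n-1$ factors, and each factor is affine in $t$ with nonnegative coefficients. Summing separately over the positive and the negative examples $j$ gives

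$$s_i(t)=\frac{P(t)-Q(t)}{P(t)+Q(t)}, \tag{5}$$

where $P$ and $Q$ have nonnegative coefficients and degree at most $n-1$.

The second tool is Jacobi's triple product [4]. With $q=e^{-h}$, it states that

$$\theta_h(\zeta):=\sum_{r\in\mathbb Z}q^{r^2}\zeta^r=\prod_{r\ge1}(1-q^{2r})(1+q^{2r-1}\zeta)(1+q^{2r-1}\zeta^{-1}). \tag{6}$$

Hence $E(h)=\theta_h(-1)/\theta_h(1)$. Poisson summation rewrites this ratio as $\sum_re^{-\pi^2(r+1/2)^2/h}/\sum_re^{-\pi^2r^2/h}$. Consequently,

$$\mu(\varepsilon):=\frac{\pi^2}{4h(\varepsilon)}=\ln\frac2\varepsilon+o(1)\qquad(\varepsilon\to0). \tag{7}$$

In particular, $1/h(\varepsilon)=\Theta(\ln(2/\varepsilon))$ on $(0,\varepsilon_0]$.

A function with $K$ $\varepsilon$-reversals crosses every level in $(-\varepsilon,\varepsilon)$ at least $K$ times. We derive an inequality for each level and then average these inequalities.

### A. Crossings of One Level

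*Lemma 2:* Let $F(x)=\sum_kF_ke^{kx}\not\equiv0$ and $M(x)=\sum_kM_ke^{kx}$. Suppose that $k$ runs over the integers in an interval of length $d\ge1$, and that $|F_k|\le M_k$. If $F$ has at least $K$ real zeros, then

$$\int_{\mathbb R}\ln\frac{M(x)}{|F(x)|}\,dx\ge\frac{\pi^2K^2}{2d}. \tag{8}$$

*Proof:* Put

$$\Phi(\phi)=\int_{\mathbb R}\ln\frac{|e^{x+\mathrm i\phi}-1|}{|e^x-1|}\,dx .$$

The integrand is even in $x$. Expanding the logarithms for $x<0$ gives $\Phi(\phi)=2\sum_{k\ge1}(1-\cos k\phi)/k^2$. Thus $\Phi$ is even and $2\pi$-periodic, and it equals $\pi\phi-\phi^2/2$ on $[0,2\pi]$. It follows that $\Phi(\phi)+\phi^2/2$ is convex on $\mathbb R$. For $0\le y\le\pi$, we therefore have

$$\Phi(\phi+y)+\Phi(\phi-y)-2\Phi(\phi)\ge-y^2,$$

and at $\phi=0$ the left side equals $2\pi y-y^2$.

Factor $F(x)=Ce^{k_0x}\prod_j(e^x-e^{\xi_j+\mathrm i\phi_j})$ with real $\xi_j,\phi_j$. The product has at most $d$ factors, and at least $K$ of them have $\phi_j=0$. Since $|F(x\pm\mathrm iy)|\le M(x)$,

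$$\begin{aligned}2\int_{\mathbb R}\ln\frac{M}{|F|}\,dx&\ge\int_{\mathbb R}\ln\frac{|F(x+\mathrm iy)F(x-\mathrm iy)|}{|F(x)|^2}\,dx\\&=\sum_j\big[\Phi(\phi_j+y)+\Phi(\phi_j-y)-2\Phi(\phi_j)\big]\\&\ge2\pi Ky-dy^2 .\end{aligned}$$

Taking $y=\pi K/d$ proves (8). ∎

### B. Averaging Over the Levels

For $s,c\in(-1,1)$, define

$$G(s,c)=\ln\left|\frac{1-sc}{s-c}\right|\in[0,\infty].$$

*Lemma 3:* For every $\varepsilon\in(0,1)$, there is a random variable $C$ with $|C|<\varepsilon$ almost surely such that

$$\mathbb E\,G(s,C)\le\mu(\varepsilon)\qquad\text{for all }s\in(-1,1).$$

*Proof:* Write $h=h(\varepsilon)$ and $\mu=\mu(\varepsilon)$, and let

$$\psi(\xi)=\prod_{r\ge1}\tanh\big(h(r-\tfrac12-\xi)\big)\tanh\big(h(r-\tfrac12+\xi)\big).$$

This function is analytic on the strip $|\operatorname{Im}\xi|\le\pi/(4h)$. Each factor has modulus at most $1$ in the strip and modulus $1$ on its boundary. The zeros of $\psi$ in the strip are the half-integers, and they are simple. Shifting the index shows that $\psi(\xi+1)=-\psi(\xi)$.

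We have $\psi(0)=\varepsilon$. The identity

$$\tanh(A-B)\tanh(A+B)=\frac{\cosh2A-\cosh2B}{\cosh2A+\cosh2B}$$

gives $0\le\psi(\xi)<\varepsilon$ for real $\xi$ with $0<|\xi|\le1/2$. Hence $|\psi|<\varepsilon$ at all real nonintegers. Let $C=\psi(\xi)$, with $\xi$ uniform on $[0,2]$.

Since $\psi$ has period $2$, it is an analytic function of $\zeta=e^{\mathrm i\pi\xi}$ on the annulus $e^{-\mu}\le|\zeta|\le e^{\mu}$, where it has two zeros. The function $\Psi=(\psi-s)/(1-s\psi)$ is analytic on this annulus and has modulus $1$ on both boundary circles. By Rouché's theorem, it also has two zeros.

Let $I(y)$ be the mean of $\ln|\Psi|$ over $|\zeta|=e^y$. By Jensen's formula, $I$ is convex and piecewise linear, and its slope increases by $2$ in total. It is even because $\psi$ is real on the real axis. Its slopes thus lie in $[-1,1]$. Since $I(\pm\mu)=0$, we obtain $\mathbb E\,G(s,C)=-I(0)\le\mu$. ∎

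*Theorem 4:* Let $\varepsilon$ be admissible. Let $P,Q$ be polynomials of degree at most $n-1$ with nonnegative coefficients, not both zero. Then the number $K$ of $\varepsilon$-reversals of $s=(P-Q)/(P+Q)$ on $[a,ae^R]$ satisfies

$$K\le(1+o(1))\sqrt{nR/(2h(\varepsilon))},$$

uniformly in $P$ and $Q$.

*Proof:* We may assume $K\ge1$, so that neither polynomial is zero. Regard $P$, $Q$, and $Z=P+Q$ as functions of $x=\ln(t/a)$, and put $d=n-1$.

Lemma 2 involves the whole real line, so we first make $s$ approach $1$ quickly outside $[0,R]$. Fix $\eta\in(0,1)$, and set $\delta=\eta\varepsilon/4$ and $\nu=\lceil\sqrt{n\ln(2/\varepsilon)}\rceil$. Define

$$U(x)=\delta Z(0)e^{-\nu x}+\delta Z(R)e^{(d+\nu)(x-R)},\qquad \tilde s=\frac{P+U-Q}{Z+U}\in(-1,1).$$

The function $Z(x)$ is nondecreasing, and $Z(x)e^{-dx}$ is nonincreasing. Hence $U\le2\delta Z$ on $[0,R]$, and on that interval

$$0\le\tilde s-s=\frac{U(1-s)}{Z+U}\le\eta\varepsilon .$$

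Thus $\tilde s$ has $K$ reversals with margin $\varepsilon'=(1-\eta)\varepsilon$.

For $|c|<\varepsilon'$, apply Lemma 2 to

$$\begin{aligned}F&=(1-c)(P+U)-(1+c)Q=(Z+U)(\tilde s-c),\\M&=(1-c)(P+U)+(1+c)Q=(Z+U)(1-c\tilde s).\end{aligned}$$

The exponents lie in $[-\nu,d+\nu]$, and $F$ has at least $K$ real zeros. Therefore,

$$\frac{\pi^2K^2}{2(d+2\nu)}\le\int_{\mathbb R}G(\tilde s(x),c)\,dx. \tag{9}$$

Now let $x$ be at distance $\tau>0$ from $[0,R]$. The same monotonicity properties give $U\ge\delta e^{\nu\tau}Z$, so $1-\tilde s\le2e^{-\nu\tau}/\delta$. Put

$$\tau_0=\frac1\nu\ln\frac4{\delta(1-\varepsilon)} .$$

For $\tau\ge\tau_0$, we have $1-\tilde s\le\frac12(1-\varepsilon)e^{-\nu(\tau-\tau_0)}$ and $\tilde s-c\ge\frac12(1-\varepsilon)$. Hence

$$G(\tilde s,c)=\ln\left(1+\frac{(1-\tilde s)(1+c)}{\tilde s-c}\right)\le2e^{-\nu(\tau-\tau_0)} .$$

These two tails contribute at most $4/\nu$ to (9).

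Average (9) over the random level supplied by Lemma 3 for the margin $\varepsilon'$. Tonelli's theorem yields

$$\frac{\pi^2K^2}{2(d+2\nu)}\le\mu(\varepsilon')(R+2\tau_0)+\frac4\nu. \tag{10}$$

Admissibility implies that $\nu=o(n)$, $\nu\to\infty$, and $\tau_0\to0$, and that $\mu(\varepsilon')$ is bounded away from zero. Thus $K^2\le(1+o(1))nR/(2h(\varepsilon'))$. By (7) and continuity, $h(\varepsilon')/h(\varepsilon)\to1$ as $\eta\to0$, uniformly for $\varepsilon\in(0,\varepsilon_0]$. This completes the proof. ∎

Together with (5), Theorem 4 gives the upper bound in (4) for both parameters.

## III. Data Sets That Attain the Bound

From now on, $\mathbf V=\mathbf I-\mathbf D/v$, as in LPDGL.

### A. Gaussian Graphs in the Plane

Edges carry the weights $\exp(-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2))$ used in [1]. In the $k$-nearest-neighbor ($k$-NN) graph, two points are adjacent if either is among the $k$ nearest neighbors of the other. Our unlabeled examples lie on a segment, and the two labeled classes lie near the two branches of a parabola.

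*Lemma 5:* Let $m\ge2$, $p\ge0$, $S\ge1$, and $u>p+Sm$ be integers. Let $A_r^\pm>0$ for $0\le r\le S$, and put $n=u+2(S+1)$. For all small $\sigma$, there is a planar data set with unlabeled examples $\mathbf x_0,\dots,\mathbf x_{u-1}$ and $2(S+1)$ labeled examples such that

$$\lim_{\sigma\to0}s_i=\frac{\sum_r(A_r^+-A_r^-)(\beta/\gamma)^{rm}}{\sum_r(A_r^++A_r^-)(\beta/\gamma)^{rm}} \tag{11}$$

for all $0\le i\le p$ and $\beta,\gamma>0$. This holds on the complete graph, and on the $k$-NN graph whenever $k\ge2+2\sqrt n/m$.

*Proof:* Put $p_r=p+rm$ and $w=e^{-1/(2\sigma^2)}$. Let $\bar V_j=1-\deg(j)/(2u-2)$, where $\deg(j)$ is the degree of $j$ in the path $0,1,\dots,u-1$. Define $c_r^\pm=A_r^\pm\prod_{j=0}^{p_r}\bar V_j$, and take

$$\mathbf x_j=(j,0),\qquad \mathbf x_r^\pm=\Big(p_r+\tfrac12,\ \pm\sqrt{u+1-p_r-2\sigma^2\ln c_r^\pm}\Big). \tag{12}$$

The point $\mathbf x_r^\pm$ has label $\pm1$.

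We first check that the $k$-NN graph contains all edges $\mathbf x_j\mathbf x_{j+1}$ and $\mathbf x_{p_r}\mathbf x_r^\pm$ when $\sigma$ is small. Edges of the first kind have length $1$, and every other distance exceeds $\sqrt2$. Edges of the second kind are shorter than $\sqrt n$. The points at least as close to $\mathbf x_r^\pm$ as $\mathbf x_{p_r}$ comprise at most two unlabeled examples and at most $2\sqrt n/m$ other examples on the same branch. The condition on $k$ therefore suffices. The rest of the proof applies to any graph containing these edges.

The edges $\mathbf x_j\mathbf x_{j+1}$ have weight $w$, and all other weights are $o(w)$. Write $\mathbf B=\boldsymbol\Lambda-\beta\mathbf W$ with $\boldsymbol\Lambda$ diagonal. As $\sigma\to0$, the entry of $\boldsymbol\Lambda$ at $\mathbf x_j$ tends to $\gamma\bar V_j$. Its entry at each labeled example tends to $1+\gamma$.

Expand $\mathbf B^{-1}=\sum_{j\ge0}(\beta\boldsymbol\Lambda^{-1}\mathbf W)^j\boldsymbol\Lambda^{-1}$ as a sum over walks. Consider a walk from $\mathbf x_i$ whose first step into the labeled set goes from $\mathbf x_j$ to $\mathbf x_r^\pm$. Up to that point, the product of its edge weights is $c_r^\pm$ times a power of $w$. The exponent is at least

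$$|j-i|+(j-p_r-\tfrac12)^2+u+1-p_r\ \ge\ u+\tfrac54-i+(j-p_r)^2 .$$

A walk has the leading order $w^{u+5/4-i}$ exactly when it moves right by unit steps to some $\mathbf x_{p_r}$, steps to $\mathbf x_r^\pm$, and stops. Every other walk has smaller order. Walks with at least $u+2$ steps contribute $O(w^{u+2})$ in total, by a geometric series, and there are finitely many shorter walks. Therefore,

$$\frac{(\mathbf B^{-1})_{\mathbf x_i,\mathbf x_r^\pm}}{w^{u+5/4-i}}\longrightarrow\frac{c_r^\pm(\beta/\gamma)^{p_r-i+1}}{(1+\gamma)\prod_{j=i}^{p_r}\bar V_j}.$$

The limit is $A_r^\pm(\beta/\gamma)^{rm}$ times a positive factor independent of $r$ and of the sign. Substitution in (2) proves (11). ∎

*Remark 1:* With unrestricted weights, two labeled examples suffice. Take the path with edge weights $w$, and join its vertex $p_r$ to a single example of class $\pm1$ with weight $c_r^\pm w^{u+5/4-p_r}$. The same calculation gives (11) as $w\to0$.

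*Theorem 6:* Fix a sweep and $\rho\in[0,1)$, and let $\varepsilon$ be admissible. There is an integer

$$K=(1-o(1))\sqrt{(1-\rho)nR/(2h(\varepsilon))}$$

with the following property. Put $t_j=ae^{jR/K}$, and choose any signs $b_0,\dots,b_K\in\{\pm1\}$. Then there are $n$ points in the plane, $o(n)$ of them labeled, and a bandwidth $\sigma$, such that more than $\rho n$ unlabeled examples satisfy

$$b_js_i(t_j)\ge\varepsilon\qquad(0\le j\le K) \tag{13}$$

on the complete Gaussian graph. If $\varepsilon$ is fixed, only $O(\sqrt n)$ examples are labeled. In that case, (13) also holds on the $k$-NN graph for every $k$ above a constant $k_0(\varepsilon,R,\rho)$.

*Proof:* Write $h=h(\varepsilon)$ and fix $\eta\in(0,1/2)$. Every factor in (3) increases with $h$. Also, $\tanh^2((1+\eta)h/2)/\tanh^2(h/2)$ is bounded away from $1$ on $(0,h(\varepsilon_0)]$. Hence

$$E((1+\eta)h)\ge(1+c)\varepsilon \tag{14}$$

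for a constant $c\in(0,1)$ depending only on $\eta$ and $\varepsilon_0$. Set

$$K=\left\lfloor(1-\eta)\sqrt{\frac{(1-\rho)nR}{2h}}\right\rfloor,\quad m=\left\lceil\frac{2(1+\eta)hK}{R}\right\rceil,\quad T=1+\left\lfloor\sqrt{\frac1h\ln\frac1{c\varepsilon}}\right\rfloor .$$

Let $h'=mR/(2K)$, so that $h'\ge(1+\eta)h$. Let $S=K+2T$, $p=\lceil\rho n\rceil$, and $u=n-2(S+1)$.

By (7) and admissibility, $K\to\infty$, $m\to\infty$, $K=o(n)$, and $T=o(K)$. Thus

$$Sm=(1+o(1))(1+\eta)(1-\eta)^2(1-\rho)n,$$

and $u>p+Sm$ for large $n$. It remains to choose the coefficients in Lemma 5.

Expand the reciprocal of each factor $1+q^{2r-1}\zeta^{\pm1}$ in (6) as a geometric series. This shows that, on $|\zeta|=1$,

$$\frac1{\theta_{h'}(\zeta)}=\sum_{r\in\mathbb Z}\lambda_r\zeta^r,\qquad\sum_r|\lambda_r|\le\frac1{\theta_{h'}(-1)} .$$

Define $g_r=\theta_{h'}(-1)\sum_{j=0}^K\lambda_{r-j}b_j$. Then $|g_r|\le1$, and

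$$\sum_{r\in\mathbb Z}g_re^{-h'(r-j)^2}=\theta_{h'}(-1)\,b_j\qquad(0\le j\le K).$$

Restricting this sum to $-T\le r\le K+T$ changes it by at most $\sum_{|r|>T}e^{-h'r^2}\le e^{-h'T^2}\theta_{h'}(1)$. By (14) and the choice of $T$,

$$b_j\,\frac{\sum_{r=-T}^{K+T}g_re^{-h'(r-j)^2}}{\sum_{r=-T}^{K+T}e^{-h'(r-j)^2}}\ \ge\ E(h')-e^{-h'T^2}>\varepsilon. \tag{15}$$

Multiply all $g_r$ by a number slightly below $1$. Then $|g_r|<1$, and the left side of (15) still exceeds $\varepsilon$.

At the points $t_j$, the quantity $\ln(\beta/\gamma)$ takes the values $x_*+jR/K$ for some $x_*$. If $\gamma$ is swept, we reverse the indexing of the points and signs beforehand. Choose

$$A_{r+T}^\pm=(1\pm g_r)\exp(-h'r^2-rmx_*),\qquad-T\le r\le K+T.$$

Since $mR/K=2h'$, the limit (11) at the $j$th point is the fraction in (15). Only finitely many strict inequalities are involved, so (13) holds for all $i\le p$ once $\sigma$ is small.

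For fixed $\varepsilon$, we have $S=O(\sqrt n)$ and $\sqrt n/m=O(1)$, which gives the last two assertions. Finally, let $\eta$ tend to zero sufficiently slowly with $n$. ∎

Taking $\rho=0$ and $b_j=(-1)^j$ completes the proof of (4).

Theorem 6 also applies to accuracy curves. Take $\rho=0.99$, and let the examples in (13) belong to the positive class. At each of $\Theta(\sqrt n)$ geometrically spaced parameter values, we can then choose freely whether the accuracy is above 99% or below 1%.

*Remark 2:* Since (4) holds for every admissible sequence, there is $c>0$ such that it holds within a factor of two for all large $n$ and all $\varepsilon\in[e^{-cn},\varepsilon_0]$. Moreover, $N$ is nonincreasing in $\varepsilon$ and is at most $n-1$. Thus, uniformly over $0<\varepsilon\le\varepsilon_0$,

$$N(n,\varepsilon)=\Theta\big(\min\{n,\sqrt{n\ln(2/\varepsilon)}\}\big).$$

### B. Unweighted Graphs

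The preceding construction uses weights of very different sizes. The order $\sqrt n$ does not require them.

*Theorem 7:* Fix a sweep and $\varepsilon\in(0,1)$. For every large $K$, there is a connected unweighted graph with $O(K^2)$ vertices, maximum degree four, and two labeled examples, in which an unlabeled example has $K$ $\varepsilon$-reversals.

*Proof:* During the sweep, $\tau=\gamma/\beta$ moves monotonically through a compact interval $\mathcal I\subset(0,\infty)$. Define $\kappa_1,\kappa_2>0$ by

$$2\cosh\kappa_1=2+\tau,\qquad2\cosh\kappa_2=3+\tau-\frac1{1+\tau},$$

and put $\chi=\kappa_2/\kappa_1$. This function of $\tau$ is analytic. It tends to $\sqrt2$ at zero and to $1$ at infinity. It therefore maps some subinterval of $\mathcal I$ strictly monotonically onto an interval $[\chi_0,\chi_0+\lambda]$ with $\lambda>0$.

For an integer constant $H$ to be chosen, let

$$m=\lceil(2HK+1)/\lambda\rceil,\qquad p_r=\lceil m\chi_0\rceil+(2r-1)H\quad(1\le r\le K).$$

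Build a base graph with junctions $0,\dots,K$. Join junctions $r-1$ and $r$ by two routes. The first is a path with $p_r$ internal vertices. The second is a path with $m$ internal vertices, each carrying one pendant leaf.

Take two copies of the base graph. For the first edge of each second route, replace its two copies by the two corresponding edges that cross between the copies. Label the copies of junction $K$ by $+1$ and $-1$. The resulting graph is connected, has maximum degree four, and has $O(K^2)$ vertices. We study junction $0$ in the copy containing the positive example.

Exchanging the copies fixes $|\mathbf y|$ and negates $\mathbf y$. The systems for $\mathbf z$ and $\mathbf f$ therefore reduce to the base graph, where their matrices differ only in the signs of the crossed edges. Divide these matrices by $\beta$ and eliminate all vertices except the junctions.

The resulting Schur complements $\mathbf T_+$ and $\mathbf T_-$ are tridiagonal. They have the same diagonal, whose entries are at least $\tau/2$. Their off-diagonal entries are $-(X_r\pm Y)$, where

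$$X_r=\frac{\sinh\kappa_1'}{\sinh((p_r+1)\kappa_1')},\qquad Y=\frac{\sinh\kappa_2'}{\sinh((m+1)\kappa_2')} .$$

Here $\kappa_j'=\kappa_j+O(1/v)$, the correction being due to $\mathbf D/v$. Since $p_r=\Theta(m)$ and $v\ge Km$,

$$\ln(X_r/Y)=\kappa_1(m\chi-p_r)+O(1), \tag{16}$$

with a constant depending only on $\mathcal I$.

Both $X_r$ and $Y$ are $e^{-\Omega(K)}$, so $\det\mathbf T_+/\det\mathbf T_-\to1$ uniformly on $\mathcal I$. The cofactor formula for the corner entry of a tridiagonal inverse gives

$$s=\frac{\det\mathbf T_+}{\det\mathbf T_-}\prod_{r=1}^K\frac{X_r-Y}{X_r+Y}=(1+o(1))\prod_{r=1}^K\tanh\Big(\frac12\ln\frac{X_r}{Y}\Big).$$

Choose a monotone sequence $\tau_0,\dots,\tau_K$ with $m\chi(\tau_j)=\lceil m\chi_0\rceil+2jH$. At $\tau_j$, expression (16) equals $\kappa_1H(2j-2r+1)+O(1)$. For large $H$, the last product thus has sign $(-1)^{K-j}$. Its modulus is at least $E(cH)$, where $c=\frac12\min_{\mathcal I}\kappa_1$. Choosing $H$ so large that also $E(cH)>\varepsilon$ proves the theorem. ∎

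## IV. Insensitive Regimes

This section gives two conditions under which insensitivity holds independently of $n$.

### A. Joint Scaling of $\beta$ and $\gamma$

*Theorem 8:* Let $(\beta,\gamma)=t(\beta_0,\gamma_0)$ with $\beta_0>0$ and $\gamma_0\ge0$. Then $|t\,s_i'(t)|\le2$. Hence $s_i$ has at most $R/\varepsilon$ $\varepsilon$-reversals on $[a,ae^R]$.

*Proof:* Since $\mathbf B\mathbf 1\ge|\mathbf y|$ and $\mathbf B^{-1}$ is nonnegative, we have $|\mathbf f|\le\mathbf z\le\mathbf 1$ entrywise. The identity $t\mathbf B'=\mathbf B-\mathbf J$ gives $t\mathbf f'=-\mathbf f+\mathbf B^{-1}\mathbf J\mathbf f$, and likewise for $\mathbf z$. Therefore,

$$|t\,s_i'|=\frac{\big|[\mathbf B^{-1}\mathbf J(\mathbf f-s_i\mathbf z)]_i\big|}{z_i}\le\frac{2[\mathbf B^{-1}\mathbf J\mathbf 1]_i}{z_i}=2 .$$

A reversal changes $s_i$ by at least $2\varepsilon$, so it changes $\ln t$ by at least $\varepsilon$. ∎

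For a fixed margin, a sweep of $\beta$ thus produces $O(1)$ reversals when $\gamma=0$. For any fixed $\gamma>0$, it produces $\Theta(\sqrt n)$ reversals in the worst case.

### B. Examples With a Large Total Vote

*Theorem 9:* Fix $\beta>0$. If $s_i$ has $K$ $\varepsilon$-reversals for $\gamma\in[a,ae^R]$, then at $\gamma=a$,

$$|f_i|\le z_i\le\exp\big(-4\varepsilon^2K^2/(e^R-1)\big).$$

*Proof:* We have

$$\mathbf B^{-1}=\int_0^\infty e^{-\gamma\tau}\,e^{-\tau\mathbf V^{-1}(\mathbf J+\beta\mathbf L)}\,\mathbf V^{-1}\,d\tau,$$

and the integrand is entrywise nonnegative. Divide its $(i,j)$ entries, for labeled $j$, by $z_i$. This defines a probability distribution $\Pi_\gamma$ on pairs $(\tau,j)$, under which $y_j$ has mean $s_i$.

These distributions form an exponential family. Its log-partition function $\varphi(\gamma)=\ln z_i$ is convex and nonincreasing, and $\varphi(0)=0$.

At consecutive reversal points $\gamma_r<\gamma_{r+1}$, the two distributions have total variation distance at least $\varepsilon$. Adding Pinsker's inequality in the two directions gives

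$$(\gamma_{r+1}-\gamma_r)\big(\varphi'(\gamma_{r+1})-\varphi'(\gamma_r)\big)\ge4\varepsilon^2 .$$

Take square roots, sum over $r$, and apply the Cauchy–Schwarz inequality. This yields $4\varepsilon^2K^2\le-a(e^R-1)\varphi'(a)$. By convexity, $-a\varphi'(a)\le-\varphi(a)$, and the claim follows. ∎

One additional linear solve therefore gives a bound on the number of reversals at every example of a given data set.

## V. Related Work

The closest results are those of Du, Huang, and Sharma [2], who continue the study of data-driven SSL begun in [5]. They consider local and global consistency (LGC) [6] and a smoothing method equivalent to (1) with $\gamma=0$, among other families. Root counting gives them $O(n)$ changes of prediction per vertex, and they prove that the pseudo-dimension is $\Theta(\log n)$. Their lower-bound instances consist of small components whose predictions change once.

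Our results do not alter that pseudo-dimension, but they improve the count once a fixed margin is required. Theorem 8 gives $O(1)$ reversals for the smoothing method. The LGC operator with parameter $\alpha$ is proportional to $\mathbf D^{1/2}(\mathbf L+t\mathbf D)^{-1}\mathbf D^{1/2}$, where $t=(1-\alpha)/\alpha$. Lemma 1 and Theorem 4 therefore give $O(\sqrt n)$ reversals for LGC on any fixed compact range of $\alpha$ in $(0,1)$.

Avrachenkov *et al.* [7] compare the robustness of graph-based methods through their limiting behavior in the regularization parameter. Bressan and Peserico [8] show that, on suitable directed graphs, the top PageRank vertices take every order within an arbitrarily small range of damping factors. To our knowledge, neither the sharp count (4) nor the corresponding extremal result for polynomials has appeared before.

Several ideas in the proofs have earlier sources. Leighton and Rivest [9] used the nonnegative coefficients supplied by the Markov chain tree theorem to show that an $n$-state machine cannot estimate a probability with root-mean-square error of smaller order than $n^{-1/2}$. Square-root bounds for real zeros of polynomials with restricted coefficients appear in [10]. Lemma 2 integrates a logarithmic potential along rays, in the spirit of Newman [11] and of work on Obrechkoff's inequality [12], [13].

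The function $\psi$ is a rescaled Jacobi elliptic function, of the kind found in Zolotarev's approximation problems. The distribution in Lemma 3 is the classical Green equilibrium measure of $[-\varepsilon,\varepsilon]$ in the unit disk, and the use of condenser potential theory for rational extremal problems goes back to Gonchar [14]. Here this measure is placed on the levels crossed by the score, which is what produces the sharp constant.

## VI. Conclusion

This paper has determined the worst-case number of confident reversals of binary transductive LPDGL, including the leading constant. For a fixed margin, a sweep of either parameter can produce $\Theta(\sqrt n)$ reversals, even on unweighted graphs of bounded degree. Insensitivity independent of $n$ does hold when the two parameters are scaled together. In a sweep of $\gamma$, it also holds at examples whose total vote is bounded below.

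We have not determined the sharp constant for unweighted graphs. The behavior on independently sampled data and the sensitivity of the inductive kernel model are also left open.

## References

[1] C. Gong, T. Liu, D. Tao, K. Fu, E. Tu, and J. Yang, "Deformed graph Laplacian for semisupervised learning," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 10, pp. 2261–2274, 2015.

[2] A. Y. Du, E. Huang, and D. Sharma, "Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees," arXiv:2502.12937, 2025.

[3] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebr. Discrete Methods*, vol. 3, no. 3, pp. 319–329, 1982.

[4] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge, U.K.: Cambridge Univ. Press, 1927, ch. 21.

[5] M.-F. Balcan and D. Sharma, "Data driven semi-supervised learning," in *Advances in Neural Information Processing Systems*, 2021.

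[6] D. Zhou, O. Bousquet, T. N. Lal, J. Weston, and B. Schölkopf, "Learning with local and global consistency," in *Advances in Neural Information Processing Systems*, 2003, pp. 321–328.

[7] K. Avrachenkov, P. Gonçalves, A. Mishenin, and M. Sokol, "Generalized optimization framework for graph-based semi-supervised learning," arXiv:1110.4278, 2011.

[8] M. Bressan and E. Peserico, "Choose the damping, choose the ranking?" *J. Discrete Algorithms*, vol. 8, no. 2, pp. 199–213, 2010.

[9] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, no. 6, pp. 733–742, 1986.

[10] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, no. 1, pp. 22–46, 1999.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[12] W. Bergweiler and A. Eremenko, "Distribution of zeros of polynomials with positive coefficients," *Ann. Acad. Sci. Fenn. Math.*, vol. 40, pp. 375–383, 2015.

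[13] A. Eremenko and A. Fryntov, "Remarks on the Obrechkoff inequality," *Proc. Amer. Math. Soc.*, vol. 144, pp. 703–707, 2016.

[14] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, pp. 623–635, 1969.
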